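\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\RR{\mathbb{R}}
\def\SS{\mathbb{S}}
\def\EE{\mathbb{E}}
\def\cI{\mathcal{I}}
\def\cZ{\mathcal{Z}}
\def\cG{\mathcal{G}}
\def\uh{\underline{h}}
\def\ts{\widetilde{\sigma}}

\title{Sharp Maximum-Norm and $L^p$ Error Estimates\\ for Galerkin Methods with Shallow Networks on Spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the $L^p$ convergence rates of the least-squares and Galerkin solutions computed with $n$ fixed ReLU$^k$ neurons on $\SS^d$, $d\ge2$. For independent uniform parameters, the worst-case maximum error of least squares over $W^{r,\infty}$ is $n^{-\min\{\frac rd-\frac12,\frac{d+2k+1}{2d}\}}$, up to logarithms. Thus smooth targets are recovered at the optimal $L^2$ rate \emph{at every point}, although the Lebesgue constant is of order $\sqrt n$. For antipodally quasi-uniform parameters, the sharp guarantee has only the finite element exponent $\frac{k+1}{d}$ in place of $\frac{d+2k+1}{2d}$. We also prove that, for every such set of parameters, the Lebesgue constant times the maximum error for any nonzero smooth target is at least of order $n^{-\frac{k+1}{d}}$. This trade-off between accuracy and stability does not depend on the basis.
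\end{abstract}

\section{Introduction}

Shallow neural networks with a fixed hidden layer are widely used in regression and in the numerical solution of PDEs, because training them is a linear problem. For the activation $\sigma_k(t)=\max(0,t)^k$ and parameters $\Theta=\{\theta_j\}_{j=1}^n\subset\SS^d$, the trial space is
\[
L_n^k=\mathrm{span}\{\sigma_k(\theta_j\cdot x)\}_{j=1}^n .
\]

Its Hilbert space theory is well developed. Liu, Mao and Xu \cite{LMXint} proved that quasi-uniform parameters give the $L^2$ rate $n^{-\frac{d+2k+1}{2d}}$ for smooth targets, and that random parameters lose only logarithms. For $d\ge2$ this beats the rate $n^{-\frac{k+1}{d}}$ of finite elements of the same degree. Saturation was established in \cite{MX}. Discrete least squares and bounded domains were treated in \cite{LMXls,LMXdom}, again with errors measured in $L^2$ or $H^s$.

The starting point of this paper is \cite{LMX}, which shows that the mass matrix has condition number of order $n^{\frac{d+2k+1}{d}}$ for antipodally quasi-uniform parameters. That paper advances two theses: approximation power must be paid for in stability, and quasi-uniform designs are preferable to random sampling. A condition number, however, depends on the basis, and in exact arithmetic it does not affect the computed function. One would like to know how accurate and how stable that function is.

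For finite elements this question is answered by maximum-norm theory. On quasi-uniform meshes the $L^2$ projection is bounded in every $L^p$ \cite{DDW}, and in the standard model problems the Ritz projection is bounded in $W^{1,\infty}$ \cite{Nit,RS}. For networks, uniform approximation at the optimal rate is possible when the parameters are adapted to the target \cite{BL,Mat,Sie}, and He and Tian \cite{HT} obtain $L^p$ rates by discretizing ridge integrals. These results construct particular approximants. To our knowledge, no sharp estimate with $p\ne2$ was known in dimension $d\geq2$ for the least-squares or Galerkin solution itself.

In this paper we give such estimates. For least squares and targets in the unit ball of $W^{r,\infty}$, the maximum error is $n^{-a/d}$ up to logarithms, where
\begin{equation}\label{eq:table}
a=\begin{cases}
\min\{r-\frac d2,\ k+\frac{d+1}{2}\} & \text{for random parameters},\\[2pt]
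\min\{r-\frac d2,\ k+1\} & \text{in the worst case over quasi-uniform parameters}.
\end{cases}
\end{equation}
Finite elements have $a=\min\{r,k+1\}$. For smooth targets, therefore, random sampling keeps the full advantage of networks pointwise, while a quasi-uniform grid can lose all of it. In this respect the second thesis of \cite{LMX} is reversed. The first thesis holds in a form that no preconditioner can change: on any quasi-uniform design, a factor gained over finite elements in pointwise accuracy is lost in the Lebesgue constant.

The proofs use several known ideas. The Galerkin error is a kernel quadrature error in the parameter variable, as in \cite{BachQ}. We localize the associated Lagrange functions by weighted norms, in the spirit of Nitsche \cite{Nit}; for kernels of local Sobolev norms, such localization is due to Hangelbroek, Narcowich and Ward \cite{HNW}. The lower bounds use trace duality, which is standard in the study of projections. The two new steps are a leave-one-out argument that gives square-root cancellation at every point, and a lower bound for the norm of the projection in terms of a discrepancy of the parameters.

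Section~\ref{sec:prelim} contains notation and tools. The results are stated in Section~\ref{sec:main} and proved in Sections~\ref{sec:proofs} and~\ref{sec:trade}. Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

Fix integers $d\ge2$ and $0\le s<k$, let $n$ be large, and put
\[
\ell=k-s,\qquad \tau=\frac{d+2\ell+1}{2},\qquad \delta=n^{-1/d}.
\]
Implicit constants do not depend on $n$. We write $a\lessapprox b$ if $a\le C(\log n)^Cb$, and $a\approx b$ if $a\lessapprox b\lessapprox a$.

Let $\rho$ be the geodesic distance, let $\rho_\pm(\theta,\theta')=\min\{\rho(\theta,\theta'),\rho(\theta,-\theta')\}$, and set
\[
h=\max_{\theta\in\SS^d}\min_j\rho_\pm(\theta,\theta_j),\qquad \uh=\min_{i\ne j}\rho_\pm(\theta_i,\theta_j).
\]
We call the $\theta_j$ nodes and always assume $\uh>0$. Deleting one node $\theta_i$ multiplies $h$ by at most $4$, because a point at distance $2h$ from $\theta_i$ is within $h$ of another node. The set $\Theta$ is \emph{antipodally quasi-uniform} if $h\lesssim\uh$, and then $h\simeq\uh\simeq\delta$. This includes all the sets so named in \cite{LMX}.

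\subsection{Spherical harmonics and Sobolev spaces}

We use normalized surface measure, with inner product $\langle\cdot,\cdot\rangle$ and norms $\|\cdot\|_p$. The symbol $D^\alpha$ denotes an ordered product of $|\alpha|$ rotation fields $x_i\partial_j-x_j\partial_i$, $i<j$. The norm of $W^{r,p}$ is $\|f\|_{r,p}=\sum_{|\alpha|\le r}\|D^\alpha f\|_p$ for integer $r$, and the usual Slobodeckij or H\"older norm otherwise. A subscript $*$ indicates the parity $f(-x)=(-1)^{k+1}f(x)$. We equip $H^s$ with the inner product
\[
(u,v)_s=\langle(I-\Delta)^su,v\rangle=\sum_{|\alpha|\le s}\binom{s}{|\alpha|}\langle D^\alpha u,D^\alpha v\rangle .
\]

For dyadic $N$, let $V_N$ be a smooth spectral cutoff that preserves harmonics of degree at most $N$ and removes those of degree at least $2N$. Put $\Pi_1=V_1$ and $\Pi_N=V_N-V_{N/2}$. The following facts are standard \cite{DX,PX}. For every $M$, the kernel of $\Pi_N$ satisfies
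\begin{equation}\label{eq:kernel}
|D_x^\alpha\Pi_N(x,z)|\lesssim N^{d+|\alpha|}(1+N\rho(x,z))^{-M}.
\end{equation}
For $r\ge s$ and $1\le p\le\infty$,
\begin{equation}\label{eq:JB}
\|\Pi_Nf\|_p\lesssim N^{-r}\|f\|_{r,p},\quad \|f-V_Nf\|_{s,p}\lesssim N^{s-r}\|f\|_{r,p},\quad \|V_Nf\|_{r,p}\lesssim N^r\|f\|_p .
\end{equation}
Polynomials of degree $O(N)$ satisfy Nikolskii's inequality $\|f\|_q\lesssim N^{d/p-d/q}\|f\|_p$ for $p\le q$. Finally, interpolation between integer orders shows that, for $0<b\le1$ and $t\geq0$,
\begin{equation}\label{eq:bump}
|D^\beta g|\lesssim b^{-|\beta|}\ \text{ for all }\beta\quad\Longrightarrow\quad\|g\|_{H^t}\lesssim b^{-t}|\mathrm{supp}\,g|^{1/2}.
\end{equation}

\subsection{The Galerkin projection and kernel interpolation}

Write $\sigma_k(t)=\frac12t^k+\ts_k(t)$, where $\ts_k(t)=\frac12t^k\,\mathrm{sgn}\,t$, and set
\[
\phi_\theta(x)=\ts_k(\theta\cdot x),\qquad X_n=\mathrm{span}\{\phi_{\theta_j}\}_{j=1}^n .
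\]
Throughout, we adjoin to $L_n^k$ the space $\mathcal H_k$ of homogeneous polynomials of degree $k$. This costs a bounded number of extra neurons, and for ReLU it is a linear skip connection. The enlarged space is the orthogonal sum $X_n\oplus\mathcal H_k$. Apart from $\mathcal H_k$, only targets of parity $*$ can be approximated, so we consider only those, as in \cite{MX}. Their Galerkin approximation is the element $Pf\in X_n$ with
\[
(Pf,v)_s=(f,v)_s\qquad\text{for all }v\in X_n .
\]
For $s=0$ this is least squares. For $s\ge1$ it is the Galerkin method for the operator $(I-\Delta)^s$. The projection is defined on all of $W_*^{s,1}$, and we write $R=I-P$.

By the Funk--Hecke formula, the map $\mu\mapsto\int\phi_\theta\,\mu(\theta)\,d\theta$ multiplies harmonics of degree $m\equiv k+1\pmod 2$ by a number whose square is $\xi(m)$. Here $\xi$ is the function of \cite[Section 2.2 and Lemma 1]{LMX}, computed in \cite{Bach}. It is positive on all nonnegative integers, and for $t\ge k+1$ it is smooth with
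\begin{equation}\label{eq:xi}
\xi(t)\simeq t^{-(d+2k+1)},\qquad|\xi^{(j)}(t)|\lesssim t^{-(d+2k+1)-j}.
\end{equation}
Hence every $f\in C_*^\infty$ has a unique \emph{density} $\mu\in C_*^\infty$ with
\begin{equation}\label{eq:density}
f=\int_{\SS^d}\phi_\theta\,\mu(\theta)\,d\theta,\qquad\|\mu\|_2\simeq\|f\|_{H^{\tau+s}}.
\end{equation}

Let $A$ multiply harmonics of degree $m$, of either parity, by $\xi(m)^{-1}(1+m(m+d-1))^{-s}$. Then $\|g\|_A=\langle Ag,g\rangle^{1/2}$ is equivalent to the norm of $H^\tau$, and
\[
(Tu)(\theta)=(u,\phi_\theta)_s
\]
defines an isometry of $H_*^s$ onto $(H_*^\tau,\|\cdot\|_A)$. It maps $X_n^\perp$ onto $\cZ=\{g\in H_*^\tau:g|_\Theta=0\}$.

Let $L_j\in H_*^\tau$ be the function of least norm $\|\cdot\|_A$ with $L_j(\theta_i)=\delta_{ij}$. For continuous $g$, put $\cI g=\sum_jg(\theta_j)L_j$. On $H_*^\tau$, the operator $\cI$ is the $A$-orthogonal projection with kernel $\cZ$, so $TP=\cI T$. Since $(f,u)_s=\langle\mu,Tu\rangle$, we have $(Pf,u)_s=\langle\mu,\cI Tu\rangle$ for all $u\in H^s_*$. This means that
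\begin{equation}\label{eq:coef}
Pf=\sum_j\langle\mu,L_j\rangle\,\phi_{\theta_j}.
\end{equation}

For $x\in\SS^d$ and $|\alpha|\le s$, define
\[
\gamma_x(\theta)=D_x^\alpha\phi_\theta(x)=q_\alpha(\theta,x)\,\ts_\ell(\theta\cdot x),
\]
where $q_\alpha$ is a polynomial. We suppress $\alpha$, and all estimates for $\gamma_x$ are uniform in $x$ and $\alpha$. By \eqref{eq:density} and \eqref{eq:coef},
\begin{equation}\label{eq:error}
D^\alpha Rf(x)=\langle\mu,\gamma_x-\cI\gamma_x\rangle .
\end{equation}
Also $\langle AT\phi_\theta,g\rangle=g(\theta)$ for $g\in H^\tau_*$, which gives
\begin{equation}\label{eq:christ}
|D^\alpha u(x)|=|\langle ATu,\cI\gamma_x\rangle|\le\|u\|_{H^s}\|\cI\gamma_x\|_A,\qquad u\in X_n .
\end{equation}

\subsection{Auxiliary estimates}

\begin{lemma}[\cite{NWW,LNWW}]\label{lem:zeros}
If $g\in H^\tau(\SS^d)$ and every point of $\SS^d$ is within $O(h)$ of a zero of $g$, then $\|g\|_{H^t}\lesssim h^{\tau-t}\|g\|_{H^\tau}$ for $0\le t\le\tau$.
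\end{lemma}

Only the case of $t=0$ and small $h$ needs to be quoted. Other $t$ follow by interpolation, and for $h\simeq1$ the statement is trivial.

Since $\|Rf\|_{H^s}=\sup_{g\in\cZ}\langle\mu,g\rangle/\|g\|_A$, the lemma gives the known upper bound in
\begin{equation}\label{eq:L2}
c(f)\,\delta^\tau\le\|Rf\|_{H^s}\lesssim h^\tau\|\mu\|_2,\qquad 0\ne f\in C_*^\infty .
\end{equation}
The lower bound, with $c(f)>0$, is the usual fooling argument. Take $g=\mu\eta$, where $0\le\eta\le1$ is an even cutoff at scale $c\delta$ that vanishes on $\Theta$ and equals $1$ at distance $c\delta$ or more from $\pm\Theta$. For small $c$ we have $\langle\mu,g\rangle\ge\frac12\|\mu\|_2^2$, and $\|g\|_A\lesssim\delta^{-\tau}$ by \eqref{eq:bump}.

\begin{lemma}\label{lem:comm}
A $j$-fold commutator of $A$ with multiplications by linear functions of norm one is bounded from $H^{\tau-j}$ to $H^{-\tau}$, uniformly in those functions.
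\end{lemma}

\begin{proof}
By \eqref{eq:xi}, $A$ is a symbol of order $2\tau$ evaluated at $(-\Delta+(d-1)^2/4)^{1/2}$. It is therefore a pseudodifferential operator of order $2\tau$ \cite[Theorem 4.3.1]{Sog}. Each commutator with a smooth function lowers the order by one. Uniformity follows from multilinearity.
\end{proof}

\begin{lemma}\label{lem:moment}
Let $Z$ be a bounded function of independent variables $\theta_1,\dots,\theta_n$, and let $Z_i$ be a bounded function of the variables other than $\theta_i$. For $q\ge2$,
\[
\|Z-\EE Z\|_{L^q}\le2q^{3/2}\Big\|\Big(\sum_i(Z-Z_i)^2\Big)^{1/2}\Big\|_{L^q}.
\]
\end{lemma}

\begin{proof}
Let $\EE_i$ denote expectation given $\theta_1,\dots,\theta_i$. The martingale differences of $Z$ are $d_i=(\EE_i-\EE_{i-1})(Z-Z_i)$, so $d_i^2\le2(\EE_i+\EE_{i-1})(Z-Z_i)^2$. Apply Burkholder's inequality $\|\sum d_i\|_{L^q}\le(q-1)\|(\sum d_i^2)^{1/2}\|_{L^q}$ \cite{Bur}. Then apply the dual Doob inequality $\|\sum\EE_iz_i\|_{L^{q/2}}\le\frac q2\|\sum z_i\|_{L^{q/2}}$ for $z_i\ge0$ \cite{Gar} to both filtrations.
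\end{proof}

\section{Main Results}\label{sec:main}

For $r\ge s$ and $1\le p\le\infty$, the worst-case error of the method is
\[
E_{r,p}=\sup\big\{\|f-Pf\|_{s,p}:\ f\in W_*^{r,p},\ \|f\|_{r,p}\le1\big\}.
\]
The number $E_{s,p}$ differs by at most $1$ from the norm of $P$ on $W_*^{s,p}$. In particular, $E_{s,\infty}$ is essentially the Lebesgue constant.

\begin{theorem}[Random parameters]\label{thm:random}
Let $\theta_1,\dots,\theta_n$ be independent and uniform on $\SS^d$, let $r\ge s$ and $1\le p\le\infty$. With probability $1-O((\log n)^{-2})$,
\[
E_{r,p}\approx n^{-\min\left\{\frac{r-s}{d}-\left|\frac12-\frac1p\right|,\ \frac{d+2(k-s)+1}{2d}\right\}}.
\]
On the same event, every nonzero $f\in C_*^\infty$ satisfies
\[
\|f-Pf\|_{s,p}\approx n^{-\frac{d+2(k-s)+1}{2d}},
\]
with constants depending on $f$.
\end{theorem}

The \emph{cubed-sphere grid} consists of the points $z/|z|$ with $z\in\mathbb Z^{d+1}$ and $\max_i|z_i|=m$, one from each antipodal pair. It is antipodally quasi-uniform, with $n\simeq m^d$.

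\begin{theorem}[Quasi-uniform parameters]\label{thm:qu}
Let $r\ge s$ and $2\le p\le\infty$, and put $\tau_p=k-s+1+\frac{d-1}{p}$.
\begin{enumerate}
\item[(1)] Every antipodally quasi-uniform set satisfies
\[
E_{r,p}\lesssim n^{-\min\left\{\frac{r-s}{d}-\frac12+\frac1p,\ \frac{\tau_p}{d}\right\}},
\]
with an additional factor $\log n$ when the two exponents are equal.
\item[(2)] The first exponent is sharp: there is an antipodally quasi-uniform sequence of sets with $E_{r,p}\gtrsim n^{-\frac{r-s}{d}+\frac12-\frac1p}$.
\item[(3)] The second exponent is sharp, even for best approximation: on the cubed-sphere grid, for every nonzero $f\in C_*^\infty$ and all large $n$,
\[
\inf_{u\in X_n}\|f-u\|_{s,p}\ge c(f)\,n^{-\tau_p/d},\qquad c(f)>0.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Taking $s=0$ and $p=\infty$ gives \eqref{eq:table}. For example, with ReLU on $\SS^5$ and a smooth target, least squares has maximum error $\approx n^{-4/5}$ for random parameters and $\simeq n^{-2/5}$ on the cubed-sphere grid. The $L^2$ error is $\approx n^{-4/5}$ in both cases.
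\end{remark}

The loss of $d/2$ derivatives in Theorem~\ref{thm:random} might look like a defect of random sampling. The next theorem shows that almost all of it is forced by the accuracy.

\begin{theorem}[Accuracy versus stability]\label{thm:trade}
Let $r\ge s$ and $0\ne f\in C_*^\infty$. For every antipodally quasi-uniform set with $n$ large,
\[
E_{r,\infty}\cdot\|f-Pf\|_{s,\infty}\ge c(f)\,n^{-\frac{r-s}{d}}\cdot n^{-\frac{k+1-s}{d}},\qquad c(f)>0 .
\]
\end{theorem}

For $r\le k+1$, the two powers on the right are the finite element values of the two factors on the left.

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item[(1)] Suppose that along an antipodally quasi-uniform sequence, one nonzero smooth target has $\|f-Pf\|_{s,\infty}\lesssim n^{-\tau/d}$. Then $E_{s,\infty}\gtrsim n^{\frac12-\frac1{2d}}$.
\item[(2)] No antipodally quasi-uniform sequence has $E_{r,\infty}\lessapprox n^{-\tau/d}$ when $r<k+d$. Random parameters have this rate when $r\ge k+d+\frac12$.
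\item[(3)] If $s\le r<s+\frac d2$, then for almost every sequence of independent uniform parameters there is an $f\in W_*^{r,\infty}$ whose Galerkin approximations are unbounded in $W^{s,\infty}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (1) is Theorem~\ref{thm:trade} with $r=s$. The same theorem gives $E_{r,\infty}^2\gtrsim\delta^{r-s+\ell+1}$, and this with Theorem~\ref{thm:random} gives (2). In (3), the event of Theorem~\ref{thm:random} almost surely occurs for infinitely many $n$, so the uniform boundedness principle applies.
\end{proof}

\section{Proofs of the Error Estimates}\label{sec:proofs}

\subsection{Estimating the Lagrange functions}

The following lemma requires no separation of the nodes.

\begin{lemma}\label{lem:lagr}
Let $B$ be the largest number of nodes in a $\rho_\pm$-ball of radius $h$. Then
\[
\|L_i\|_1\lesssim h^{\tau+d/2}\|L_i\|_A,\qquad \sum_i\frac{\langle Ag,L_i\rangle^2}{\|L_i\|_A^2}\lesssim B\|g\|_A^2\quad(g\in H^\tau).
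\]
\end{lemma}

\begin{proof}
Fix $i$, and let $t=(t_1,\dots,t_d)$ be orthonormal linear coordinates that vanish at $\theta_i$. We claim that
\begin{equation}\label{eq:moments}
\|t^\beta L_i\|_A\lesssim h^{|\beta|}\|L_i\|_A,\qquad|\beta|\le\tau .
\end{equation}
Each $t^\beta L_i$ vanishes on $\pm(\Theta\setminus\{\theta_i\})$, so Lemma~\ref{lem:zeros} applies to it. If $\beta\ne0$, then $t^{2\beta}L_i\in\cZ$, and hence $\langle t^\beta AL_i,t^\beta L_i\rangle=0$. Write
\[
t^\beta A=At^\beta+\sum_{\beta'<\beta}A_{\beta'}t^{\beta'},
\]
where $A_{\beta'}$ is a multiple of a commutator of length $|\beta|-|\beta'|$. Lemmas~\ref{lem:comm} and~\ref{lem:zeros} give
\[
\|t^\beta L_i\|_A\lesssim\sum_{\beta'<\beta}\|t^{\beta'}L_i\|_{H^{\tau-|\beta|+|\beta'|}}\lesssim\sum_{\beta'<\beta}h^{|\beta|-|\beta'|}\|t^{\beta'}L_i\|_A .
\]
Thus \eqref{eq:moments} follows by induction.

Put $j=\lfloor d/2\rfloor+1\le\tau$. From now on $\beta$ ranges over the multi-indices with $|\beta|\in\{0,j\}$. Define
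\[
w_i=\Big(\sum_\beta(t/h)^{2\beta}\Big)^{1/2}\simeq\big(1+\rho_\pm(\cdot,\theta_i)/h\big)^j .
\]
Since $2j>d$, we have $\|w_i^{-1}\|_2\lesssim h^{d/2}$ and $\sum_iw_i^{-2}\lesssim B$. By \eqref{eq:moments} and Lemma~\ref{lem:zeros}, $\|w_iL_i\|_2\lesssim h^\tau\|L_i\|_A$. Cauchy--Schwarz now gives the first assertion.

For the second, write $L_i=\sum_\beta b_{i\beta}\,(t/h)^\beta L_i$ with $b_{i\beta}=(t/h)^\beta w_i^{-2}$. Then $|D^\alpha b_{i\beta}|\lesssim h^{-|\alpha|}w_i^{-1}$. Let $\|g\|_{(m)}=\|(I-h^2\Delta)^{m/2}g\|_2$. For integer $m\geq0$, Leibniz's rule and Cauchy--Schwarz give
\[
\Big\|\sum_ib_{i\beta}\,g_i\Big\|_{(m)}^2\lesssim B\sum_i\|g_i\|_{(m)}^2 .
\]
By interpolation this holds for $m=\tau$. Take $g_i=c_i(t/h)^\beta L_i/\|L_i\|_A$, so that $\|g_i\|_{(\tau)}\lesssim h^\tau|c_i|$ by \eqref{eq:moments} and Lemma~\ref{lem:zeros}. Since $\|\cdot\|_{(\tau)}\gtrsim h^\tau\|\cdot\|_A$, we obtain
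\[
\Big\|\sum_ic_i\frac{L_i}{\|L_i\|_A}\Big\|_A^2\lesssim B\sum_ic_i^2 .
\]
The second assertion is the dual of this inequality.
\end{proof}

\subsection{Dyadic decompositions}

The function $\gamma_x$ is singular on $\theta\cdot x=0$ and in general does not belong to $H^\tau$. Let $\chi$ be smooth and even, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$. For dyadic $\varepsilon\le b\le1$, put
\[
\gamma_{x,b}=\gamma_x\Big(\chi\Big(\frac{\theta\cdot x}{2b}\Big)-\chi\Big(\frac{\theta\cdot x}{b}\Big)\Big),\qquad \gamma_x^\varepsilon=\sum_{\varepsilon\le b\le1}\gamma_{x,b}=\gamma_x\Big(1-\chi\Big(\frac{\theta\cdot x}{\varepsilon}\Big)\Big).
\]
Each $g=\gamma_{x,b}$ belongs to $C^\infty_*$ and satisfies
\begin{equation}\label{eq:piece}
\mathrm{supp}\,g\subset\{|\theta\cdot x|\le2b\},\qquad|D^\beta g|\lesssim b^{\ell-|\beta|}.
\end{equation}
By \eqref{eq:bump}, $\|g\|_A\lesssim b^{-d/2}$.

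Let $n_b(x)$ be the number of nodes with $|\theta_j\cdot x|\le2b$. Multiply $\gamma_{x,b}$ by an even cutoff at scale $b$ that equals $1$ at those nodes and has support of measure $O(n_b(x)b^d)$. The interpolant does not change, so \eqref{eq:bump} also gives
\begin{equation}\label{eq:count}
\|\cI\gamma_{x,b}\|_A^2\lesssim n_b(x)/b .
\end{equation}

The remainder $\gamma_x-\gamma_x^\varepsilon$ is $O(\varepsilon^\ell)$ and is supported where $|\theta\cdot x|\le\varepsilon$. If $\varepsilon\le\uh$, it agrees on $\Theta$ with a sum $\gamma_x^\circ\in C^\infty_*$ of disjoint bumps of radius $\varepsilon/2$. This sum satisfies \eqref{eq:piece} and \eqref{eq:count} with $b=\varepsilon$. A single antipodal pair of bumps shows in the same way that
\begin{equation}\label{eq:Lnorm}
\|L_i\|_A\lesssim\uh^{-\ell-1/2}.
\end{equation}

We next reduce the upper bounds to two pointwise estimates.

\begin{lemma}\label{lem:sum}
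Let $K\ge1$ and $a>0$, and suppose that $h\le K\delta$. Assume that
\begin{enumerate}
\item[(i)] $\|\cI\gamma_x\|_A\le K\sqrt n$ for all $x$ and $\alpha$;
\item[(ii)] $\|Rf\|_{s,\infty}\le K(N\delta)^aN^{s+d/2}\|f\|_2$ for all dyadic $N\le\delta^{-1}$ and all polynomials $f$ of parity $*$ and degree at most $2N$.
\end{enumerate}
Put $d_p=d|\frac12-\frac1p|$. Put $a_p=\tau$ for $p\le2$, and $a_p=\frac2p\tau+(1-\frac2p)a$ for $p\ge2$. Then
\[
E_{r,p}\lesssim K^C\delta^{\min\{r-s-d_p,\ a_p\}},
\]
with an additional factor $\log n$ when the two exponents are equal.
\end{lemma}

\begin{proof}
By \eqref{eq:density} and \eqref{eq:L2}, $\|R\Pi_Nf\|_{s,2}\lesssim K^\tau(N\delta)^\tau N^s\|\Pi_Nf\|_2$. For $p\geq2$ combine this with (ii) by H\"older's inequality, and for $p\le2$ use Nikolskii's inequality. In both cases, for $N\le\delta^{-1}$,
\[
\|R\Pi_Nf\|_{s,p}\lesssim K^C(N\delta)^{a_p}N^{s+d_p-r}\|f\|_{r,p}.
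\]
The sum over these $N$ has the stated size.

By (i), \eqref{eq:christ} and H\"older's inequality, $\|u\|_{s,q}\lesssim K\delta^{-d_q}\|u\|_{H^s}$ for $u\in X_n$ and $q\ge2$. Hence $\|Pg\|_{s,p}\lesssim K\delta^{-d_p}\|g\|_{s,p}$ for $p\ge2$. The same bound holds for $p\le2$, because $\|Pg\|_{H^s}^2=(g,Pg)_s\lesssim\|g\|_{s,p}\|Pg\|_{s,p'}$. Apply it to the remaining part $g=f-V_Nf$, where $N\simeq\delta^{-1}$, and use \eqref{eq:JB}.
\end{proof}

\subsection{Pointwise estimates by leaving one node out}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:random}]
We verify the hypotheses of Lemma~\ref{lem:sum} with $a=\tau$ and $K\lessapprox1$. Let $\lambda=\log^2n$, and let $\varepsilon\simeq(n\log n)^{-1}$ be dyadic. Let $\cG$ be the event that
\begin{itemize}
\item $h\le\lambda\delta$;
\item every $\rho_\pm$-ball of radius $\lambda\delta$ contains at most $C\lambda^d$ nodes;
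\item $n_b(x)\le C(nb+\log^4n)$ for all $x$ and all dyadic $b\in[\varepsilon,1]$.
\end{itemize}
Chernoff's inequality and a union bound over nets of polynomial size show that $\cG$ fails with probability at most $\exp(-c\log^4n)$. The event $\cG'=\{\uh\ge\varepsilon\}$ fails with probability $O(n^2\varepsilon^d)=O((\log n)^{-2})$.

Summing \eqref{eq:count} over $b$ gives
\begin{equation}\label{eq:trunc}
\|\cI\gamma_x^\varepsilon\|_A\lessapprox\sqrt n\qquad\text{on }\cG .
\end{equation}
On $\cG\cap\cG'$ the same bound holds for $\gamma_x^\circ$, which proves (i).

To prove (ii), fix $x$, $\alpha$ and $N\le\delta^{-1}$. Let $Q$ be the $L^2$-orthogonal projection onto the polynomials of parity $*$ and degree at most $2N$. It satisfies $\|Qg\|_2\lesssim N^{d/2}\|g\|_1$. Define
\[
Z^0=\|Q(\gamma_x-\cI\gamma_x)\|_2,\qquad Z=\|Q(\gamma_x^\varepsilon-\cI\gamma_x^\varepsilon)\|_2,\qquad\omega=N^{d/2}\delta^\tau .
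\]
By \eqref{eq:density} and \eqref{eq:error}, it suffices to show that $Z^0\lessapprox\omega$ simultaneously for all $x,\alpha,N$.

\emph{Step 1: truncation.} On $\cG\cap\cG'$, Lemma~\ref{lem:lagr} and \eqref{eq:Lnorm} give
\begin{equation}\label{eq:ZZ}
|Z-Z^0|\lesssim N^{d/2}\big(\varepsilon^{\ell+1}+n_\varepsilon(x)\,\varepsilon^\ell\,h^{\tau+d/2}\varepsilon^{-\ell-1/2}\big)\lessapprox\omega .
\end{equation}
Here we used $\tau/d\le\ell+1$ and $h^d/\varepsilon\lessapprox1$.

\emph{Step 2: fluctuation.} Let $\cI_i$ and $Z_i$ be defined with the node $\theta_i$ omitted. On $H_*^\tau$, the difference $\cI-\cI_i$ is the $A$-orthogonal projection onto the span of $L_i$. Moreover, $\langle A\gamma_x^\varepsilon,L_i\rangle=\langle A\cI\gamma_x^\varepsilon,L_i\rangle$. The two parts of Lemma~\ref{lem:lagr} therefore give
\[
\sum_i(Z-Z_i)^2\lesssim N^d\sum_i\frac{\langle A\cI\gamma_x^\varepsilon,L_i\rangle^2}{\|L_i\|_A^4}\|L_i\|_1^2\lesssim N^dh^{2\tau+d}B\,\|\cI\gamma_x^\varepsilon\|_A^2 .
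\]
On $\cG$ this is $\lessapprox\omega^2$, by \eqref{eq:trunc}. For every configuration it is at most $n^C$, because $B\le n$ and $\|\gamma_x^\varepsilon\|_A\lesssim\varepsilon^{-d/2}$.

Apply Lemma~\ref{lem:moment} with $q=C_1\log n$, where $C_1$ is any fixed large constant. The complement of $\cG$ contributes at most $n^C\exp(-c\log^4n/q)$, which is negligible. Markov's inequality gives
\begin{equation}\label{eq:conc}
|Z-\EE Z|\lessapprox\omega\qquad\text{with probability at least }1-n^{-C_1}.
\end{equation}

\emph{Step 3: the mean.} Let $Y$ run through an orthonormal basis of the range of $Q$, and let $f_Y$ have density $Y$. By \eqref{eq:error},
\[
(Z^0)^2\le W(x):=\sum_Y\sum_{|\beta|\le s}|D^\beta Rf_Y(x)|^2 .
\]
By \eqref{eq:L2}, $\int W(x)\,dx\lesssim N^dh^{2\tau}$. A rotation acts by orthogonal matrices both on the basis $\{Y\}$ and on the rotation fields. Hence the joint law of $(W(x),h)$ does not depend on $x$, and
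\[
\EE\big[W(x)\mathbf 1_{h\le\lambda\delta}\big]\lessapprox\omega^2\qquad\text{for every }x.
\]
Together with \eqref{eq:ZZ}, this shows that $Z\lessapprox\omega$ with probability at least $\frac12$. Comparison with \eqref{eq:conc} gives $\EE Z\lessapprox\omega$.

\emph{Step 4: uniformity.} The map $x\mapsto\gamma_x^\varepsilon\in H^\tau$ has Lipschitz constant at most $n^C$. So does $x\mapsto Z$, because $I-\cI$ is a contraction for $\|\cdot\|_A$. Apply \eqref{eq:conc} for all $\alpha$ and $N$, and for all $x$ in a sufficiently fine net of polynomial size. For large $C_1$ we obtain $Z\lessapprox\omega$ for all $x,\alpha,N$ with probability at least $1-n^{-1}$. Now \eqref{eq:ZZ} proves (ii).
\end{proof}

\subsection{Pointwise estimates by weighted norms}

\begin{proof}[Proof of Theorem~\ref{thm:qu}(1)]
We verify the hypotheses of Lemma~\ref{lem:sum} with $K\lesssim1$ and $a=\ell+1$, for which $a_p=\tau_p$. Take $\varepsilon\le\uh$ dyadic with $\varepsilon\simeq h$. Summing the bounds $\|g\|_A\lesssim b^{-d/2}$ over the pieces $\gamma_{x,b}$ and $\gamma_x^\circ$ proves (i).

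Let $g$ be one of these pieces, at scale $b\gtrsim h$. Put $v=g-\cI g\in\cZ$ and $t=\theta\cdot x$. Then $\|v\|_A\lesssim b^{-d/2}$. Since $t^2v\in\cZ$, we have $\langle tA(v-g),tv\rangle=0$, that is,
\[
\|tv\|_A^2=\langle A(tg),tv\rangle+\langle[A,t](v-g),tv\rangle .
\]
Lemmas~\ref{lem:zeros} and~\ref{lem:comm}, with \eqref{eq:bump} and \eqref{eq:piece}, give
\[
\|tv\|_A\lesssim\|tg\|_{H^\tau}+\|v\|_{H^{\tau-1}}+\|g\|_{H^{\tau-1}}\lesssim b^{1-d/2}.
\]
Let $w=1+|t|/h$. By Lemma~\ref{lem:zeros}, $\|v\|_2\lesssim h^\tau b^{-d/2}$ and $\|wv\|_2\lesssim h^\tau b^{-d/2}(b/h)$. H\"older's inequality gives
\[
\|w^{3/4}v\|_2\lesssim h^\tau b^{-d/2}(b/h)^{3/4}.
\]
The sum over $b\gtrsim h$ is $O(h^{\ell+1/2})$, since $d/2>3/4$. The remaining function $\gamma_x-\gamma_x^\varepsilon-\gamma_x^\circ$ vanishes on $\Theta$, is $O(h^\ell)$, and is supported where $|t|\lesssim h$. Consequently
\begin{equation}\label{eq:weighted}
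\|w^{3/4}(\gamma_x-\cI\gamma_x)\|_2\lesssim h^{\ell+1/2}.
\end{equation}

Let $f$ be as in (ii), with density $\mu$. By the trace inequality, the integral of $\mu^2$ over a parallel $\{t=c\}$ with $|c|\le\frac12$ is $O(\|\mu\|_2\|\mu\|_{H^1})=O(N\|\mu\|_2^2)$. Hence $\|w^{-3/4}\mu\|_2\lesssim(Nh)^{1/2}\|\mu\|_2$. Now \eqref{eq:error}, \eqref{eq:weighted} and $\|\mu\|_2\lesssim N^{\tau+s}\|f\|_2$ give (ii).
\end{proof}

\subsection{Lower bounds by traces}

The projection reproduces $\phi_\theta$ when $\theta$ is a node and fails to do so between the nodes. The next lemma turns this contrast into a lower bound for a trace. We write $[\theta]$ for the unit mass at $\theta$.

\begin{lemma}\label{lem:trace}
Fix $C_0\ge1$, and let $1\le\lambda\le\log^2n$. There are polynomials $\psi_\theta(x)=\Psi(\theta\cdot x)$ of parity $*$, independent of $\Theta$, such that for all $\alpha$ and $M$,
\begin{equation}\label{eq:psi}
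|D^\alpha\psi_\theta(x)|\lesssim\lambda^C\delta^{k-|\alpha|}(1+|\theta\cdot x|/\delta)^{-M}.
\end{equation}
Moreover, if $h\le\lambda\delta$, there is a self-adjoint operator $S$ on $L^2$, with values in the polynomials of degree $O(\delta^{-1})$, that has the following properties.
\begin{enumerate}
\item[(a)] $\|S\|_{2\to2}\lesssim\delta^{-2s}$, and $\|S\|_{p\to p}\lesssim\delta^{-r-s}E_{r,p}$.
\item[(b)] Let $\nu=\eta\,d\theta-\sum_jb_j[\theta_j]$, where $0\le\eta\le C_0$, $\int\eta\ge C_0^{-1}$ and $\sum|b_j|\le C_0$. Put $F_y(x)=\int\psi_\theta(x)\psi_\theta(y)\,d\nu(\theta)$. Then
\[
\int_{\SS^d}(SF_y)(y)\,dy\gtrsim\delta^{2\ell+1}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $C_2$ be a large constant. Choose dyadic $N_1\simeq(C_2\lambda^{2\tau/d}\delta)^{-1}$ and $N_2\simeq C_2/\delta$, and put $\psi_\theta=(V_{N_2}-V_{N_1})\phi_\theta$.

To prove \eqref{eq:psi}, we may assume $\theta\cdot x\ge0$. The function $\phi_\theta(z)-\frac12(\theta\cdot z)^k$ is bounded by $\rho(x,z)^k$ and vanishes unless $\rho(x,z)\ge\theta\cdot x$. For $N>N_1$, the operator $\Pi_N$ annihilates polynomials of degree $k$. Thus \eqref{eq:kernel} gives
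\[
|D^\alpha\Pi_N\phi_\theta(x)|\lesssim N^{|\alpha|-k}(1+N|\theta\cdot x|)^{-M}.
\]
Summing over $N_1<N\le N_2$ proves \eqref{eq:psi}.

Let $U$ be $V_{2N_2}$ followed by the projection onto parity $*$. Define $S$ by $\langle Su,v\rangle=(RUu,Uv)_s$. It is self-adjoint, and (a) follows from \eqref{eq:JB}. Since $U\psi_\theta=\psi_\theta$,
\[
\int(SF_y)(y)\,dy=\int\|R\psi_\theta\|_{H^s}^2\,d\nu(\theta).
\]

The density of $V_{N_1}\phi_\theta$ has $L^2$ norm $O(N_1^{d/2})$. Also $\|\phi_\theta-V_{N_2}\phi_\theta\|_{H^s}^2\lesssim\sum_{m>N_2}m^{d-1-2\tau}$ by \eqref{eq:xi}. Hence \eqref{eq:L2} gives
\begin{equation}\label{eq:band}
\|R\psi_\theta-R\phi_\theta\|_{H^s}\lesssim h^\tau N_1^{d/2}+N_2^{-\ell-1/2}\lesssim C_2^{-1}\delta^{\ell+1/2},
\end{equation}
with constants independent of $C_2$.

At the nodes, $R\phi_\theta=0$. In general $\|R\phi_\theta\|_{H^s}=\sup_{g\in\cZ}g(\theta)/\|g\|_A$. Testing with a bump shows that this is $\gtrsim(c\delta)^{\ell+1/2}$ when $\theta$ is at distance at least $c\delta$ from $\pm\Theta$. For small $c=c(C_0)$, such $\theta$ carry at least half the mass of $\eta$. Taking $C_2$ large in \eqref{eq:band} proves (b).
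\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:random}, and of Theorem~\ref{thm:qu}(2)]
Let the nodes be independent, and suppose that the average of their laws has a density $\eta\le C_0$. Take $b_j=1/n$ in Lemma~\ref{lem:trace}. Then $-F_y(x)$ is the centered average of the independent variables $Y_j=\psi_{\theta_j}(x)\psi_{\theta_j}(y)$.

Put $\varrho=\sin\rho(x,y)$. The set $\{\theta:|\theta\cdot x|\le a,\ |\theta\cdot y|\le a\}$ has measure $O(a^2/\varrho)$. Thus \eqref{eq:psi} gives
\[
\frac1n\sum_j\EE|Y_j|^i\lesssim(\lambda^C\delta^{2k})^i\,\frac{\delta^2}{\varrho},\qquad i=2,3 .
\]
Rosenthal's inequality \cite{Ros} bounds the third absolute moment of a centered independent sum by a constant times $(\sum\EE Y_j^2)^{3/2}+\sum\EE|Y_j|^3$. Since $n\delta^2\ge1$, it yields
\[
\EE|F_y(x)|^3\lesssim\big(\lambda^C\delta^{2k+1+d/2}\big)^3\varrho^{-3/2}.
\]
The function $\varrho^{-3/2}$ is integrable because $d\ge2$. Hence, with probability $1-O(t^{-3})$,
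\begin{equation}\label{eq:F}
\int\|F_y\|_3\,dy\le\Lambda\,\delta^{2k+1+d/2},\qquad\Lambda=t\lambda^C .
\end{equation}

Assume \eqref{eq:F} with $t\geq1$, and assume $h\le\lambda\delta$. Let $p\ge2$ and $q=\min\{p,3\}$. Lemma~\ref{lem:trace}(b) gives
\[
\|S\|_{q\to\infty}\gtrsim\Lambda^{-1}\delta^{-2s-d/2}.
\]
On the other hand, $\|S\|_{2\to\infty}\lesssim\delta^{-2s-d/2}$ by Lemma~\ref{lem:trace}(a) and Nikolskii's inequality. H\"older's inequality for the rows of the kernel gives $\|S\|_{q\to\infty}\le\|S\|_{2\to\infty}^{1-\vartheta}\|S\|_{p\to\infty}^\vartheta$ for some $\vartheta\in[\frac13,1]$. Therefore
\[
\Lambda^{-3}\delta^{-2s-d/2}\lesssim\|S\|_{p\to\infty}\lesssim\delta^{-d/p}\|S\|_{p\to p}.
\]
Since $\|S\|_{p\to p}=\|S\|_{p'\to p'}$, Lemma~\ref{lem:trace}(a) now gives
\begin{equation}\label{eq:lower}
E_{r,p}\gtrsim\Lambda^{-3}\delta^{r-s-d|1/2-1/p|},\qquad1\le p\le\infty .
\end{equation}

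For uniform nodes, take $\lambda=\log^2n$ and $t=\log n$. This proves the lower bound with the first exponent in Theorem~\ref{thm:random}. For nonzero smooth $f$ we have already shown that $\|Rf\|_{s,\infty}\lessapprox\delta^\tau$. By \eqref{eq:L2},
\[
\delta^{2\tau}\lesssim\|Rf\|_{H^s}^2\lesssim\|Rf\|_{s,1}\|Rf\|_{s,\infty}.
\]
Hence $\|Rf\|_{s,p}\approx\delta^\tau$ for every $p$. This also gives $\delta^\tau\lessapprox E_{r,p}$ and completes the proof of Theorem~\ref{thm:random}.

For Theorem~\ref{thm:qu}(2), take a maximal $4b$-separated set for $\rho_\pm$, with $b$ small. Choose one node uniformly and independently in the cap of radius $b$ about each of its points. Every outcome is antipodally quasi-uniform, and $\eta\lesssim1$. Thus \eqref{eq:lower} holds with $\Lambda\lesssim1$ for some outcome.
\end{proof}

\section{Pointwise Accuracy Beyond Finite Elements\\ Is Paid for in Stability}\label{sec:trade}

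A small approximation error makes the outer coefficients a good quadrature rule on the parameter sphere. We quantify this by a homogeneous version of Barron's Fourier argument \cite{Bar}.

Fix a nonzero smooth $\zeta\ge0$ supported in $(\frac12,2)$. For a function $g$ on $\SS^d$, put $g^\zeta(z)=\zeta(|z|)g(z/|z|)$ on $\RR^{d+1}$. We write $u(z)=\int\widehat u(v)e^{iv\cdot z}dv$ and use the submultiplicative norm
\[
\|u\|_{\mathcal F}=\int_{\RR^{d+1}}|\widehat u(v)|(1+\delta|v|)^\ell\,dv .
\]

\begin{lemma}\label{lem:ridge}
Let $\nu_0$ be a finite signed measure, let $e=\int\phi_\theta\,d\nu_0(\theta)$, and let $g\in C_*^\infty$. For multi-indices $|\beta|=s$, put
\[
u_\beta=(\theta^\beta g)^\zeta,\qquad G_\beta(x)=\int_0^\infty|\widehat{u_\beta}(tx)|\,t^{d+\ell}dt .
\]
Then
\[
\Big|\int g\,d\nu_0\Big|\lesssim\|e\|_{s,p}\sum_\beta\|G_\beta\|_{p'},\qquad\|G_\beta\|_1\lesssim\delta^{-\ell}\|u_\beta\|_{\mathcal F}.
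\]
If $|D^\alpha g|\lesssim\delta^{-|\alpha|}$ for all $\alpha$, then also $\|G_\beta\|_2\lesssim\delta^{-\tau}$.
\end{lemma}

\begin{proof}
Away from the origin, the Fourier transform of $\ts_\ell$ is a nonzero multiple of $t^{-\ell-1}$. The function $u_\beta$ vanishes near the origin and has parity $(-1)^{\ell+1}$. Hence
\[
\int\widehat{u_\beta}(v)\,\ts_\ell(\theta\cdot v)\,dv=c\int_\RR u_\beta(t\theta)\,t^{-\ell-1}dt=c'\theta^\beta g(\theta),\qquad c'\ne0 .
\]
Extend $e$ homogeneously with degree $k$. Its Euclidean derivatives of order $s$ are
\[
\partial^\beta e(v)=\frac{k!}{\ell!}\int\theta^\beta\,\ts_\ell(\theta\cdot v)\,d\nu_0(\theta),
\]
and their $L^p(\SS^d)$ norms are $O(\|e\|_{s,p})$. Since $\sum_\beta\frac{s!}{\beta!}\theta^{2\beta}=1$ on the sphere,
\[
\int g\,d\nu_0=c''\sum_\beta\frac{s!}{\beta!}\int\widehat{u_\beta}(v)\,\partial^\beta e(v)\,dv .
\]
Polar coordinates give the first two estimates. For the last, Cauchy--Schwarz in $t$ and Plancherel's theorem give, for large $M$,
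\[
\|G_\beta\|_2^2\lesssim\int_0^\infty\frac{t^{d+2\ell}\,dt}{(1+\delta t)^{2M}}\int|\widehat{u_\beta}(v)|^2(1+\delta|v|)^{2M}dv\lesssim\delta^{-2\tau}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qu}(3)]
Let $\mu$ be the density of $f$, and let $z_0,\dots,z_d$ be the coordinates of $\RR^{d+1}$. After a permutation of the coordinates, $\mu$ is not identically zero on $O=\{z\in\SS^d:|z_0|>\max_{i\ge1}|z_i|\}$. Every node in $O$ has $mz_1/z_0\in\mathbb Z$. Choose an even $\eta\in C_c^\infty(O)$ with $\eta\geq0$ and $\int\mu^2\eta>0$. Then
\[
g=\mu\,\eta\,\big(1-\cos(2\pi mz_1/z_0)\big)
\]
vanishes on $\Theta$. For any $u=\sum a_j\phi_{\theta_j}$, put $\nu_0=\mu\,d\theta-\sum a_j[\theta_j]$, so that $e=f-u$. By the Riemann--Lebesgue lemma,
\[
\int g\,d\nu_0=\langle\mu,g\rangle\longrightarrow\int\mu^2\eta>0\qquad(m\to\infty).
\]

Each $u_\beta$ is a fixed test function times a function $H(z_0,z_1)$ of only two variables. We can take $H$ to have fixed compact support, with derivatives of order $j$ bounded by $O(m^j)$. Cauchy--Schwarz and Plancherel's theorem in $\RR^2$ give $\int_{\RR^2}|\widehat H(v)|(1+|v|/m)^\ell dv\lesssim m$. Since $m\simeq\delta^{-1}$, it follows that $\|u_\beta\|_{\mathcal F}\lesssim\delta^{-1}$.

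Lemma~\ref{lem:ridge} gives $\|G_\beta\|_1\lesssim\delta^{-\ell-1}$ and $\|G_\beta\|_2\lesssim\delta^{-\tau}$. By H\"older's inequality, $\|G_\beta\|_{p'}\lesssim\delta^{-\tau_p}$. The first estimate of that lemma now yields $\|f-u\|_{s,p}\gtrsim\delta^{\tau_p}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trade}]
Constants may depend on $f$. Let $\mu$ be its density, put $a_j=\langle\mu,L_j\rangle$, and let $\nu_0=\mu\,d\theta-\sum a_j[\theta_j]$. Then $e=Rf$ by \eqref{eq:coef}. Lemma~\ref{lem:lagr} and \eqref{eq:Lnorm} give $|a_j|\lesssim h^d$, so $\sum|a_j|\lesssim1$. Therefore Lemma~\ref{lem:trace} applies to $\nu=\mu\nu_0$ with $\lambda\lesssim1$. It gives
\begin{equation}\label{eq:tr}
\delta^{2\ell+1}\lesssim\delta^{-r-s}E_{r,\infty}\sup_{x,y}|F_y(x)|,\qquad F_y(x)=\int\mu\,\psi_x\psi_y\,d\nu_0 .
\end{equation}

We estimate $\|\psi_x^\zeta\|_{\mathcal F}$ in the coordinates $z=z_1x+z'$ with $z'\perp x$. For $|t|\le\frac34$, \eqref{eq:psi} gives $|\Psi^{(j)}(t)|\lesssim\delta^{k-j}(1+|t|/\delta)^{-M}$. Each differentiation of $\Psi(z_1/|z|)$ in $z'$ that falls on $\Psi$ brings a factor $z_1$. Where $|z_1|/|z|\ge\frac12$, all derivatives of $\psi_x^\zeta$ are $O(\delta^M)$ for every $M$. Hence
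\[
|\partial_{z_1}^j\partial_{z'}^\beta\psi_x^\zeta|\lesssim\delta^{k-j}(1+|z_1|/\delta)^{-2}\qquad\text{for all }j,\beta .
\]
The Fourier transform of $\psi_x^\zeta$ is thus $O(\delta^{k+1}(1+\delta|v_1|+|v'|)^{-M})$, and $\|\psi_x^\zeta\|_{\mathcal F}\lesssim\delta^k$.

Apply Lemma~\ref{lem:ridge} to $g=\mu\psi_x\psi_y\in C_*^\infty$, with $p=\infty$ and with $\zeta^3$ in place of $\zeta$. Then $u_\beta=(\theta^\beta\mu)^\zeta\psi_x^\zeta\psi_y^\zeta$ has norm $\|u_\beta\|_{\mathcal F}\lesssim\delta^{2k}$. So
\[
|F_y(x)|\lesssim\delta^{2k-\ell}\|Rf\|_{s,\infty}.
\]
Substituting this in \eqref{eq:tr} gives $E_{r,\infty}\|Rf\|_{s,\infty}\gtrsim\delta^{r-s+\ell+1}$.
\end{proof}

\section{Conclusion and Outlook}\label{sec:concl}

We have found the exact $L^p$ exponents of least-squares and Galerkin approximation by random ReLU$^k$ neurons on the sphere, and the exact exponents guaranteed by antipodal quasi-uniformity for $p\ge2$. Random parameters and the cubed-sphere grid have the same $L^2$ rate up to logarithms, yet their maximum errors for smooth targets differ by a factor of about $n^{\frac12-\frac1{2d}}$. On quasi-uniform designs, any such gain over finite elements forces an equal growth of the Lebesgue constant.

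Three questions remain open. First, we have not optimized the logarithms in Theorem~\ref{thm:random}. Second, we do not know whether Theorem~\ref{thm:trade} is sharp: for random parameters and $r\le k+d+\frac12$, the product on its left exceeds the bound by about $n^{\frac1{2d}}$. Third, the proofs use the isomorphism $T$ and rotation invariance, and neither is available on a bounded Euclidean domain.

\end{document}
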